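# A Short Proof of the Performance Difference Formula for Finite Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao's performance difference formula compares the discounted costs of two finite-state semi-Markov processes (SMPs) through the potentials of one of them. Its usual proofs establish an evaluation equation and invert a matrix, in separate arguments, before making the comparison. We obtain all three steps from one telescoping identity in which the potential is replaced by an arbitrary vector. For a positive discount rate, the proof needs neither ergodicity nor moment conditions. If the embedded chains are irreducible and the mean sojourn times are finite, the same identity gives the average-cost formula and shows that it is the limit of the discounted one. In this limit, the potentials converge after centering. They converge without centering if the sojourn times have finite second moments, and an example shows that they may diverge otherwise.**

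***Index Terms*—Dynkin's formula, performance difference formula, Poisson equations, policy iteration, potentials, semi-Markov processes (SMPs).**

## I. Introduction

Policy iteration and perturbation analysis both ask how the cost of a system changes when its dynamics change. A performance difference formula answers this question in terms of the potentials of the current system [3]. For finite SMPs with discount rate $\beta>0$, the formula is Theorem 1 of Cao [2]:

$$\eta'_\beta-\eta_\beta=\beta(\beta I-A'_\beta)^{-1}\left[(A'_\beta g_\beta+f'_\beta)-(A_\beta g_\beta+f_\beta)\right].$$

Here $\eta_\beta$ is the discounted cost, $g_\beta$ the potential, $A_\beta$ an equivalent generator and $f_\beta$ an equivalent cost rate. Primes refer to the second process. The optimization theory is developed further in [13], and an average-cost version appears in [6, Lemma 21].

Earlier proofs have three steps. Cao derives an evaluation equation for $\eta_\beta$ by conditioning on the first transition, proves by an eigenvalue argument that $\beta I-A_\beta$ is invertible, and subtracts the equations of the two processes. The shortest variant we know works with the embedded chain [10, Ch. 11] and replaces the eigenvalues by a Neumann series. For Markov decision processes, Kakade and Langford [7] telescope the value function of one policy along the paths of the other; see also [12]. To reach the displayed formula this way, one still needs the evaluation equation and the identification of an occupation measure with a matrix inverse.

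In this paper, we do the telescoping first, with an arbitrary vector $h$. The part of the resulting identity that is linear in $h$ exhibits the inverse. One choice of $h$ then gives the evaluation equation for the first process and the difference formula for the second. Thus, the two preparatory arguments are no longer needed.

The use of an arbitrary test function is not new. It is the idea of Dynkin's formula [5] and of reward shaping [9], and Achiam *et al.* [1] use it to compare policies. The closest argument is that of Zhao, Tang, and Yao [14] for diffusions, which combines a test-function identity with a separately established equation for the value function. Our contribution is to observe that Cao's $A_\beta$ satisfies such an identity exactly at the transition epochs of an SMP, and that on a finite state space this identity supplies the other ingredients as well.

Section II gives the model and the identity. Section III proves Cao's theorem. Section IV, on which that proof does not depend, treats the average cost and the limit $\beta\to0$ for irreducible SMPs with finite mean sojourn times. Section V concludes the paper.

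## II. Preliminaries on SMPs

### A. The Model

Let $\mathcal E=\{1,\dots,M\}$. Let $0=T_0\le T_1\le\cdots$ be the transition epochs, $Z_n\in\mathcal E$ the state entered at $T_n$, and $\mathcal F_n$ the history of $(Z_k,T_k)$, $k\le n$. The semi-Markov property is

$$P\{Z_{n+1}=j,\ T_{n+1}-T_n\le t\mid\mathcal F_n\}=Q(Z_n,j,t).$$

We write $P_i$ and $E_i$ when $Z_0=i$. Throughout, sojourn times are finite and $P_i\{T_1>0\}>0$ for every $i$. Then $E_ie^{-T_n}\le(\max_jE_je^{-T_1})^n\to0$, so $T_n\to\infty$ almost surely.

For $T_n\le t<T_{n+1}$, set $X_t=Z_n$ and $Y_t=Z_{n+1}$. Cost accrues at rate $f(X_t,Y_t)$, where $f:\mathcal E\times\mathcal E\to\mathbb R$. We denote the all-ones column vector by $\mathbf 1$ and the indicator of an event by $\chi\{\cdot\}$.

Let $\beta>0$, or let $\beta=0$ if all the means $m(i)=E_iT_1$ are finite. Define

$$w_\beta(i)=E_i\int_0^{T_1}e^{-\beta t}dt>0,\qquad f_\beta(i)=\frac1{w_\beta(i)}E_i\int_0^{T_1}e^{-\beta t}f(X_t,Y_t)\,dt,\tag{1}$$

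and define the matrix $A_\beta$ by its action on $h\in\mathbb R^M$:

$$(A_\beta h)(i)=\frac1{w_\beta(i)}E_i\left[e^{-\beta T_1}\big(h(Z_1)-h(i)\big)\right].\tag{2}$$

Clearly $A_\beta\mathbf 1=0$. These are the quantities of [2, (31), (34)], since the rate written there as $\lambda_\beta(i)Q_\beta(i,j)$ equals $E_i[e^{-\beta T_1}\chi\{Z_1=j\}]/w_\beta(i)$. For $\beta=0$, they are those of [2, (11), (5)].

### B. A Telescoping Identity

*Lemma 1:* Let $h\in\mathbb R^M$ and $u=f_\beta+A_\beta h-\beta h$. If $N$ is a constant or, more generally, a bounded $(\mathcal F_n)$-stopping time, then

$$E_i\int_0^{T_N}e^{-\beta t}\left[f(X_t,Y_t)-u(X_t)\right]dt=h(i)-E_i\left[e^{-\beta T_N}h(Z_N)\right].\tag{3}$$

*Proof:* Since $\beta w_\beta(i)=1-E_ie^{-\beta T_1}$, definition (2) gives

$$w_\beta(i)\left[f_\beta(i)-u(i)\right]=h(i)-E_i\left[e^{-\beta T_1}h(Z_1)\right].$$

By (1), this is (3) for $N=1$. By the semi-Markov property, it follows that

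$$\int_{T_n}^{T_{n+1}}e^{-\beta t}\left[f(X_t,Y_t)-u(X_t)\right]dt\quad\text{and}\quad e^{-\beta T_n}h(Z_n)-e^{-\beta T_{n+1}}h(Z_{n+1})$$

have the same conditional mean given $\mathcal F_n$. Take expectations on the event $\{n<N\}\in\mathcal F_n$ and sum over $n$. □

## III. Discounted-Cost Problems

### A. Performance Difference Formula

Fix $\beta>0$. The discounted cost and the potential are

$$\eta_\beta(i)=E_i\int_0^\infty\beta e^{-\beta t}f(X_t,Y_t)\,dt,\qquad g_\beta(i)=E_i\int_0^\infty e^{-\beta t}\left[f(X_t,Y_t)-\eta\right]dt,$$

so that $\beta g_\beta=\eta_\beta-\eta\mathbf 1$. In [2], the processes are ergodic and $\eta$ is the average cost. In this section, $\eta$ may be any constant. The discounted occupation times form the stochastic matrix

$$R_\beta(i,j)=E_i\int_0^\infty\beta e^{-\beta t}\chi\{X_t=j\}\,dt.$$

Consider a second SMP on $\mathcal E$, with its own kernel and cost function, and mark its quantities with primes.

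*Theorem 1 (Cao [2]):* For $\beta>0$ and any two SMPs as in Section II-A, the matrix $\beta I-A'_\beta$ is invertible and

$$\eta'_\beta-\eta_\beta=\beta(\beta I-A'_\beta)^{-1}\left[(A'_\beta g_\beta+f'_\beta)-(A_\beta g_\beta+f_\beta)\right].\tag{4}$$

*Proof:* Multiply (3) by $\beta$ and let the constant $N$ tend to infinity. By bounded convergence,

$$\eta_\beta-\beta h=R_\beta\,(f_\beta+A_\beta h-\beta h)\qquad\text{for every }h.\tag{5}$$

Equating the parts linear in $h$ gives $R_\beta(\beta I-A_\beta)=\beta I$. The matrices are square, so $R_\beta=\beta(\beta I-A_\beta)^{-1}$. The same holds with primes.

We may therefore choose $h$ with $f_\beta+A_\beta h=\beta h$. For this $h$, (5) reads $\eta_\beta=\beta h$, and (5) for the second process reads

$$\eta'_\beta-\eta_\beta=R'_\beta\left[(A'_\beta h+f'_\beta)-(A_\beta h+f_\beta)\right].$$

This is (4), because $h-g_\beta=(\eta/\beta)\mathbf 1$ and $A_\beta\mathbf 1=A'_\beta\mathbf 1=0$. □

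### B. Poisson Equation and Policy Iteration

The proof has also shown that

$$\eta_\beta=f_\beta+A_\beta g_\beta,\tag{6}$$

which is the discounted Poisson equation $(\beta I-A_\beta)g_\beta=f_\beta-\eta\mathbf 1$.

The sign information needed for policy iteration also comes with the proof. The matrix in front of the bracket in (4) is $R'_\beta$. It is nonnegative by definition, and $R'_\beta(i,i)\ge\beta w'_\beta(i)>0$. Hence, if the bracket is nonpositive, then $\eta'_\beta\le\eta_\beta$, with strict inequality at each state where the bracket is negative.

## IV. Average-Cost Problems

In this section, every SMP is assumed to have finite mean sojourn times and an irreducible embedded chain $(Z_n)$. Aperiodicity is not required. We use three standard facts about a finite irreducible transition matrix $P$ [8]: the solutions of $Ph=h$ are constant, there is a unique stationary distribution $\pi$, and hitting times have finite means.

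### A. Potentials and Realization Factors

Let $P$ be the transition matrix of $(Z_n)$, and write

$$A=A_0=\operatorname{diag}(1/m(i))\,(P-I).$$

The kernel of $A$ is spanned by $\mathbf 1$, and the probability row vector $p$ with $p(i)\propto\pi(i)m(i)$ satisfies $pA=0$. By counting dimensions, the range of $A$ is $\{v:pv=0\}$. From now on, set $\eta=pf_0$. Then there is a unique $g$ with

$$f_0+Ag=\eta\mathbf 1,\qquad pg=0.\tag{7}$$

Take $\beta=0$ and $h=g$ in Lemma 1, so that $u=\eta\mathbf 1$. We get

$$E_j\int_0^{T_N}\left[f(X_t,Y_t)-\eta\right]dt=g(j)-E_j\,g(Z_N).\tag{8}$$

This holds for every almost surely finite stopping time $N$ with $E_jT_N<\infty$: apply the lemma to $\min(N,k)$ and use dominated convergence as $k\to\infty$.

*Theorem 2:* For SMPs with irreducible embedded chains and finite mean sojourn times, the following hold.

a) From every initial state $j$, $\ T^{-1}E_j\int_0^Tf(X_t,Y_t)\,dt\to\eta$ as $T\to\infty$.

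b) Let $S(i)$ be the first epoch $T_n$ with $Z_n=i$. The realization factor $D(i,j)=E_j\int_0^{S(i)}[f(X_t,Y_t)-\eta]\,dt$ equals $g(j)-g(i)$.

c) For two such SMPs,

$$\eta'-\eta=p'\left[(A'g+f'_0)-(Ag+f_0)\right].\tag{9}$$

*Proof:* a) Let $N=\min\{n:T_n>T\}$. The Appendix shows that $E_jT_N$ is finite and

$$E_jT_N=T+o(T).\tag{10}$$

Both $f$ and $g$ are bounded, so (8) and (10) give $E_j\int_0^T[f(X_t,Y_t)-\eta]\,dt=o(T)$.

b) Use (8) with $N=\min\{n:Z_n=i\}$. This is allowed because $E_jT_N=E_j\sum_{n<N}m(Z_n)\le\max_km(k)\,E_jN<\infty$.

c) Use $p'A'=0$, $p'f'_0=\eta'$, and (7). □

Parts b) and c) are (17) and (20) of [2]. There, the representation in b) is obtained from regenerative cycles.

### B. Vanishing Discount

*Theorem 3:* For an SMP with an irreducible embedded chain and finite mean sojourn times, as $\beta\downarrow0$,

$$\eta_\beta\to\eta\mathbf 1,\qquad\beta(\beta I-A_\beta)^{-1}\to\mathbf 1p,\qquad g_\beta-(pg_\beta)\mathbf 1\to g.$$

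For two such SMPs, each side of (4) tends to the corresponding side of (9) times $\mathbf 1$. If, in addition, $E_iT_1^2<\infty$ for all $i$, then $g_\beta$ converges to $g$ plus a constant vector.

*Proof:* Dominated convergence in (1) and (2) gives $f_\beta\to f_0$ and $A_\beta\to A$. Put $h=g$ in (5), and use (7) and $R_\beta\mathbf 1=\mathbf 1$:

$$\eta_\beta-\eta\mathbf 1=\beta g+R_\beta\left[(f_\beta-f_0)+(A_\beta-A)g-\beta g\right].\tag{11}$$

Since $R_\beta$ is stochastic, the right-hand side tends to zero. For the cost $f(i,j)=\chi\{i=k\}$, this says that the $k$th column of $R_\beta$ tends to $p(k)\mathbf 1$. The first two limits follow.

Next, by (6) and (7),

$$(A_\beta-\mathbf 1p)\left[g_\beta-(pg_\beta)\mathbf 1\right]=\eta_\beta-f_\beta\ \longrightarrow\ \eta\mathbf 1-f_0=(A-\mathbf 1p)g.$$

The matrix $A-\mathbf 1p$ is invertible. Indeed, multiplying $(A-\mathbf 1p)x=0$ by $p$ gives $px=0$, so $Ax=0$, and thus $x$ is constant and equal to zero. The third limit follows by continuity of matrix inversion. Since (4) is unchanged when $g_\beta$ is centered, it converges to (9).

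Finally, with finite second moments, dominated convergence shows that the expectations in (1) and (2) have finite right derivatives at $\beta=0$. Hence so do $f_\beta$ and $A_\beta$. Divide (11) by $\beta$. The left-hand side becomes $g_\beta$, the bracket divided by $\beta$ converges, and $R_\beta\to\mathbf 1p$. □

Theorem 3 replaces Lemmas 1 and 2 of [2], whose proof uses a first-order expansion of $A_\beta$ at zero. Lemma 2 there states the convergence of $g_\beta$ without centering, assuming only finite means. That assertion needs a qualification, as the following example shows, although (4) and (9) are unaffected. The role of higher moments in small-discount expansions is classical [4].

### C. Example

Let $M=2$, and choose the next state uniformly, independently of the sojourn time. Let both sojourn times have mean one, with infinite second moment in state 1 and an exponential distribution in state 2. Take $f(i,j)=\chi\{i=1\}$, so that $p=(1/2,1/2)$ and $\eta=1/2$. Lemma 1 with $N=1$ and $h=g_\beta$, for which $u=\eta\mathbf 1$ by (6), gives

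$$w_\beta(i)\left[\chi\{i=1\}-\tfrac12\right]=g_\beta(i)-\left[1-\beta w_\beta(i)\right]pg_\beta.$$

Summing over $i$, we obtain

$$pg_\beta=\frac{w_\beta(1)-w_\beta(2)}{2\beta\left[w_\beta(1)+w_\beta(2)\right]}.$$

As $\beta\downarrow0$, we have $w_\beta(i)\to1$ and, by monotone convergence,

$$\frac{1-w_\beta(i)}{\beta}=E_i\int_0^{T_1}\frac{1-e^{-\beta t}}{\beta}\,dt\to\tfrac12E_iT_1^2.$$

Therefore $pg_\beta\to-\infty$.

## V. Conclusion

For finite SMPs, the discounted difference formula follows from one telescoping sum and the fact that a square matrix with a left inverse is invertible. The evaluation equation and the nonnegativity of the resolvent are by-products. At a fixed discount rate, the embedded-chain proof is already short, and our saving over it consists of its two preparatory arguments. The saving is larger for the average cost and the limit $\beta\to0$. With irreducibility and finite means, the same identity takes the place of the hazard-rate calculation, the regenerative cycles, and the resolvent expansion in [2].

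## Appendix

### Proof of (10)

We adapt the truncation argument for the elementary renewal theorem [11, Ch. 3]. Let

$$\varepsilon(c)=\max_i\frac{E_i(T_1-c)^+}{m(i)}.$$

The means are finite, so $\varepsilon(c)\to0$ as $c\to\infty$. Fix $c>0$ with $\varepsilon(c)<1$, and put $K=\min(N,k)$ for $k\ge1$. Since $T_{K-1}\le T$,

$$T_K\le T+c+\sum_{n<K}(T_{n+1}-T_n-c)^+.$$

Conditioning the $n$th term on $\mathcal F_n$ shows that the sum has mean at most

$$\varepsilon(c)\,E_j\sum_{n<K}m(Z_n)=\varepsilon(c)\,E_jT_K<\infty.$$

Thus $E_jT_K\le(T+c)/(1-\varepsilon(c))$. Letting $k\to\infty$ gives

$$T\le E_jT_N\le\frac{T+c}{1-\varepsilon(c)}.$$

Divide by $T$, let $T\to\infty$, and then let $c\to\infty$. □
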